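# The Critical Cost of Cooperation in Performative Prediction on Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a collective risk dilemma on a graph, a trusted public prediction makes an agent cooperate when it convinces her that she is pivotal with probability above the cost-to-risk ratio $c/r$. One prediction must do this for many overlapping groups at once. We ask how large $c/r$ can be before no prediction saves every group. Predicting the same probability $T$, the group threshold, for everyone induces full cooperation on every graph of maximum degree $\Delta$ up to $c/r\sim(2\pi T(1-T)\Delta)^{-1/2}$. We prove that this is optimal in the worst case, constant included. Improving it by a factor $1+\varepsilon$ is NP-hard, even on graphs where some prediction works for all $c<r$. On random graphs, every prediction fails almost all groups beyond the same order of magnitude. Trees follow a different sharp law, $(2\pi\min(T,1-T)\Delta)^{-1/3}$, and we determine how the exponent approaches $1/2$ as networks become less sparse.

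## 1 INTRODUCTION

A forecast of turnout or vaccine uptake tells each member of its audience how likely her own choice is to matter. Góis et al. (2025) model this form of performative prediction (Perdomo et al., 2020) with a collective risk dilemma on a graph. Each agent needs a fraction $T$ of her neighbourhood to cooperate, and she pays to cooperate only if she is likely enough to be the one missing contributor. The predictor can therefore act as a mechanism designer.

Their analysis of what this mechanism can reach concerns binary predictions. On a clique, a self-fulfilling prediction makes every group succeed. On certain graphs with a hub, no binary prediction does. Their model, however, allows probabilities, and their learned predictors use them. This matters because the response to a binary prediction is the same for all $0<c<r$, whereas the response to a probabilistic one depends on $c/r$. Every network then has a *critical cost*, below which some prediction saves all groups and above which none does.

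We ask how the critical cost depends on the network, and how much of it an efficient predictor can attain. The difficulty is that the prediction is public. With private messages, each agent could simply be told that she is pivotal. Our contributions are the following:

- We show that a *flat* prediction, which ignores the graph, induces full cooperation up to a cost of order $\Delta^{-1/2}$. In the worst case, no prediction improves on its leading constant.
- We show that this order is typical. In particular, for fixed $c/r$, deleting a constant number of random links per agent from a large clique leaves only $O(1)$ successful groups, whatever is predicted.
- We prove a sharp $\Delta^{-1/3}$ law for trees. For $k$-degenerate graphs, we obtain the exponent $\frac12-\frac{1+o(1)}{4k\max(T,1-T)}$.
- We prove that beating the flat guarantee for full cooperation by any fixed factor $1+\varepsilon$ is NP-hard. Up to a constant, the same holds for group success, even when a perfectly accurate prediction saves every group.

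## 2 A MODEL FOR STEERING COLLECTIVE ACTION

We use the game of Góis et al. (2025). Agents are the vertices of a finite simple graph $\mathcal G=(V,E)$. Agent $i$ has neighbours $\mathcal N(i)$ and degree $d_i$, and her group is $\mathcal N(i)\cup\{i\}$. A group *succeeds* if at least a fraction $T\in(0,1)$ of its members cooperate. If her group fails, $i$ loses her endowment with probability $r$. Cooperating costs a fraction $c$ of the endowment. We write $\rho=c/r$ and assume $0<\rho<1$.

### 2.1 Agent Model

Agent $i$ is *pivotal* when exactly $t(d_i)$ of her neighbours cooperate, where

$$t(d)=\lceil T(d+1)\rceil-1,\qquad |t(d)-Td|<1. \tag{1}$$

A prediction is a vector $p\in[0,1]^V$. Agents read it as the law of independent actions $Y_j\sim\mathrm{Bernoulli}(p_j)$, where $1$ means cooperation. It gives $i$ the pivot probability

$$g_i(p)=\mathbb P\Big(\sum_{j\in\mathcal N(i)}Y_j=t(d_i)\Big).$$

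Agents also hold an internal model, which we take to be a shared vector $\alpha\in[0,1]^V$. Agent $i$ gives the prediction a weight $\tau_i$, her trust, which she updates by Bayes' rule. Her best response (Góis et al., 2025, Proposition 2.3) is to cooperate exactly when

$$\tau_i\,g_i(p)+(1-\tau_i)\,g_i(\alpha)>\rho. \tag{2}$$

**Assumption 2.1.** (Full trust) Unless stated otherwise, $\tau_i=1$ for all $i$.

This is their controllable setting without the restriction to binary predictions.

### 2.2 Critical Cost of a Network

*Full success* means that every group succeeds, and *full cooperation* means that every agent cooperates. A binary prediction is *self-fulfilling* if it equals the actions it induces.

**Definition 2.2.** (Critical costs) $\rho_S(\mathcal G)$ is the supremum of the $\rho$ at which some prediction induces full success. Likewise, $\rho_C(\mathcal G)=\max_p\min_i g_i(p)$ is the supremum for full cooperation.

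Lowering $\rho$ only adds cooperators, so each goal is attainable at every cost below its critical value. Clearly $\rho_C\le\rho_S$. Throughout, $T$ is fixed and

$$\theta=\min(T,1-T),\qquad \kappa=\lfloor 1/T\rfloor .$$

Note that $T(\kappa+1)>1$, and that $\kappa=1$ when $T>\frac12$.

## 3 LIMITS OF PUBLIC PREDICTION

We begin with a prediction that works on all graphs. We then compare it with the best possible prediction on worst-case, random and sparse networks.

### 3.1 The Flat Prediction

The integer $t(d)$ is a mode of $\mathrm{Bin}(d,T)$ for every $d$. Under the *flat* prediction $p\equiv T$, each agent therefore finds the pivotal count at least as likely as any other, whatever her degree. Let

$$\beta_\Delta=\max_m\,\mathbb P(\mathrm{Bin}(\Delta,T)=m)=\frac{1+o(1)}{\sqrt{2\pi T(1-T)\Delta}} .$$

**Proposition 3.1.** (Flat guarantee) On every graph of maximum degree at most $\Delta$, the flat prediction induces full cooperation whenever $\rho<\beta_\Delta$. (proof in Appendix A)

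For example, Góis et al. (2025, Appendix B) give a graph with $\Delta=3$ and $T=\frac34$ on which no binary prediction achieves full success. The flat prediction achieves it for all $\rho<\frac{27}{64}$.

### 3.2 Worst-Case Topologies

Moving predictions towards $0$ and $1$ reduces each agent's uncertainty, which can raise her pivot probability. It can also move her expected count away from the threshold. On graphs built from affine planes, the second effect cancels the first.

**Theorem 3.2.** (Square-root law) Take infima over graphs of maximum degree at most $\Delta$. As $\Delta\to\infty$,

$$\inf\rho_C=(1+o(1))\,\beta_\Delta,\qquad \beta_\Delta\le\inf\rho_S\le(\sqrt\kappa+o(1))\,\beta_\Delta .$$

In particular, both infima are $(1+o(1))\beta_\Delta$ when $T>\frac12$. (proof in Appendix B)

In words, for small $c/r$, a predictor can guarantee full cooperation up to degree about $(r/c)^2/(2\pi T(1-T))$, and no further.

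### 3.3 Collapse on Random Networks

Theorem 3.2 exhibits a failing group in a special graph. In a random graph, almost all groups fail. The next result does not use Assumption 2.1.

**Theorem 3.3.** (Collapse) There is $C=C(T)$ with the following property. Link each pair of $N$ agents independently with probability $\xi$, and suppose $\rho\sqrt{N\xi(1-\xi)}\ge C$. With probability at least $1-3\cdot2^{-N}$, no choice of $p$, $\alpha$ and $\tau$ makes more than $C/\xi$ groups succeed. (proof in Appendix C)

The bound is simultaneous over predictions and trust levels, so it holds in every round of the repeated game under every policy.

If the mean degree satisfies $\log N\ll N\xi\le N/2$, the maximum degree is at most $2N\xi$ with high probability. Proposition 3.1 and Theorem 3.3 then give $\rho_S=\Theta((N\xi)^{-1/2})$. Within a constant factor in cost, the attainable fraction of successful groups falls from $1$ to $O(1/(N\xi))$.

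The theorem also shows that success on the clique is fragile. Fix $c<r$ and $D\ge2(Cr/c)^2$, and delete each link of a clique on $N\ge2D$ agents with probability $D/N$. Before the deletion, all $N$ groups can succeed. Afterwards, with high probability, at most $2C$ can.

### 3.4 Trees and Sparse Networks

On sparse networks, knowledge of the graph is worth a power of $\Delta$.

**Theorem 3.4.** (Cube-root law) Over trees of maximum degree at most $\Delta$, both $\inf\rho_C$ and $\inf\rho_S$ equal

$$(1+o(1))\,(2\pi\theta\Delta)^{-1/3}.$$

A prediction attaining this bound is found in one pass from the root. (proof in Appendix D)

The exponent comes from a conflict between leaves and hubs. A leaf cooperates only if her neighbour's prediction gives probability more than $\rho$ to the action that makes her pivotal. A hub adjacent to many such neighbours then faces a variance of about $\theta\Delta\rho$, and cooperates only if $\rho\lesssim(2\pi\theta\Delta\rho)^{-1/2}$.

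A graph is *$k$-degenerate* if its vertices can be ordered so that each has at most $k$ earlier neighbours. Examples are planar graphs, with $k=5$, and preferential attachment networks in which each arrival adds at most $k$ links.

**Theorem 3.5.** (Sparse networks) Fix $k\ge\max(5,\kappa)$, and let $s_-=(1-\theta)k-2$ and $s_+=(1-\theta)k+8\sqrt k+2$. Over $k$-degenerate graphs of maximum degree at most $\Delta$,

$$\Omega\Big(\Delta^{-\frac{s_+}{2s_++1}}\Big)\le\inf\rho_C\le\inf\rho_S\le O\Big(\Delta^{-\frac{s_-}{2s_-+1}}\Big),$$

with constants depending on $k$ and $T$. As $k\to\infty$, both exponents are $\frac12-\frac{1+o(1)}{4(1-\theta)k}$. (proof in Appendix E)

## 4 EFFICIENT PREDICTORS AND HARDNESS

A particular graph may have a critical cost far above $\beta_\Delta$. One might hope that a predictor given the graph and the agent model would recover some of this gap. In the worst case, it cannot.

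**Theorem 4.1.** (Beating the flat prediction is hard) Let $T=a/b$ for integers $0<a<b$, and let $\varepsilon>0$. For every sufficiently large fixed $\Delta$, both of the following problems are NP-hard on graphs of maximum degree at most $\Delta$. (proof in Appendix F)

1. Distinguish graphs where a binary prediction induces full cooperation for every $\rho<1$ from graphs with $\rho_C\le(1+\varepsilon)\beta_\Delta$.
2. Distinguish graphs where a self-fulfilling prediction induces full success for every $\rho<1$ from graphs with $\rho_S\le(1+\varepsilon)\sqrt{\kappa b}\,\beta_\Delta$.

Proposition 3.1 and part 1 locate a sharp computational threshold. Below $\beta_\Delta$, full cooperation is always attainable, without looking at the graph. For any fixed $\rho\in((1+\varepsilon)\beta_\Delta,1)$, deciding whether it is attainable is NP-hard.

Part 2 shows that the difficulty remains when accuracy and success are compatible. At a rational cost, the response to a rational prediction can be computed in polynomial time. So, above the stated cost and unless $\mathrm P=\mathrm{NP}$, no polynomial-time predictor always achieves full success on such graphs, even if it may be arbitrarily inaccurate.

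The reduction has two ingredients. Affine planes force any prediction that beats the flat one to differ from it on average over large sets of agents. Agents of lower degree then force these averages to encode a solution of a Label Cover instance.

## 5 RELATED WORK

The closest work is Góis et al. (2025), who introduce the model and the notion of full success. Their Propositions 3.2 and 3.3 give sufficient conditions and a necessary condition for success under binary predictions. We know of no earlier bounds on what probabilistic predictions can attain in this model. Elsewhere in performative prediction, Perdomo (2025) shows that calibrated predictions can be found efficiently but may be undesirable, and Anagnostides et al. (2026) study the complexity of performative solution concepts.

For a single group, the comparison of a pivot probability with a cost is classical (Palfrey and Rosenthal, 1984), and so is its square-root decay (Chamberlain and Rothschild, 1981). Proposition 3.1 is an elementary use of these ideas. They impose no limit on a predictor, who can remove all uncertainty in a single group of any size. Our limits come from the overlap between groups. Gilboa and Nisan (2022) prove hardness of deciding whether network public goods games have nontrivial pure equilibria. Our negative instances must also exclude predictions that are not equilibria.

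A binary prediction that makes everyone pivotal is a colouring that balances all neighbourhoods, which links our question to discrepancy theory. Second-moment bounds on finite planes are standard there (Matoušek, 1999), as are first-moment bounds for random set systems (MacRury et al., 2021). Grobler et al. (2021) bound neighbourhood discrepancy by degeneracy. Appendix E borrows their splitting of neighbourhoods and their use of all $k$-subsets, and it applies the recent Beck–Fiala bound of Guo et al. (2026). Discrepancy alone does not determine critical costs: trees have bounded discrepancy, yet their critical cost can tend to zero.

Charikar et al. (2011) prove that discrepancy $0$ is NP-hard to distinguish from $\Omega(\sqrt n)$, for $O(n)$ sets on $n$ points. Our Lemma F.1 holds at constant degree, covers all independent randomized colourings, and reaches the exact constant achieved by the flat prediction. It is an analogue of approximation resistance (Håstad, 2001). Its encoding is the long code of Bellare et al. (1998), and expressing Label Cover constraints as a linear subspace follows Guruswami et al. (2016).

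## 6 DISCUSSION

Critical costs describe what a predictor can induce, with no requirement of accuracy. The flat prediction announces a cooperation rate of $T$ and produces a rate of $1$, so using it raises the ethical concerns discussed by Góis et al. (2025). Bayesian trust need not penalize this error. If $\alpha_j\le T$ for all $j$, the flat prediction explains full cooperation at least as well as $\alpha$ does. Trust then never falls, and full cooperation lasts forever when $\rho<\beta_\Delta\min_i\tau_i$ holds initially.

Our results leave some gaps. For $T\le\frac12$, the worst-case constant for full success is determined only within a factor $\sqrt\kappa$. The exponents in Theorem 3.5 agree only asymptotically in $k$. Apart from Theorem 3.3, the negative results assume full trust, and agents with partial trust may cooperate because of their internal model. Finally, Theorem 4.1 is a worst-case statement and does not preclude useful learning on particular networks.

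## 7 CONCLUSION

We have quantified how costly cooperation can be before a public prediction can no longer save every group. The worst-case answer follows a square-root law in the degree on general networks and a cube-root law on trees. For full cooperation on general networks, announcing the threshold itself gives the asymptotically best guarantee, and improving on it is NP-hard even when far better predictions exist.

---

# Supplementary Materials

## A PIVOT PROBABILITIES

Let $X$ be a sum of independent Bernoulli variables, with mean $\mu$ and variance $\sigma^2$. We use Bernstein's inequality and two other classical facts. Every mode of $X$ is within $1$ of $\mu$ (Darroch, 1964). Also, Platonov's local limit theorem (see Pitman, 1997) gives an absolute constant $C_1$ such that, for $\sigma>0$ and every integer $m$,

$$\Big|\mathbb P(X=m)-\frac1\sigma\varphi\Big(\frac{m-\mu}\sigma\Big)\Big|\le\frac{C_1}{\sigma^2}, \tag{3}$$

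where $\varphi$ is the standard normal density.

*Proof of Proposition 3.1.* Let $\beta(d,u)$ be the largest atom of $\mathrm{Bin}(d,u)$, for $0<u<1$. The ratio of the atoms at $m$ and $m-1$ is $\frac{(d-m+1)u}{m(1-u)}$, which exceeds $1$ exactly when $m<(d+1)u$. Hence

$$\text{the largest integer strictly below }(d+1)u\text{ is a mode of }\mathrm{Bin}(d,u). \tag{4}$$

For $u=T$ this integer is $t(d)$, so the flat prediction has $g_i=\beta(d_i,T)$. Each atom of $\mathrm{Bin}(d+1,u)$ is a convex combination of two atoms of $\mathrm{Bin}(d,u)$. Thus $\beta(d,u)$ is nonincreasing in $d$, and $g_i\ge\beta_\Delta$. ∎

For a set $S$ of agents, define its *error* $e_p(S)\ge0$ by

$$e_p(S)^2=\mathbb E\Big(\sum_{j\in S}(Y_j-T)\Big)^2=\sum_{j\in S}p_j(1-p_j)+\Big(\sum_{j\in S}(p_j-T)\Big)^2. \tag{5}$$

**Lemma A.1.** (Error bounds pivotality) There is an absolute constant $C_0$ such that every atom of $X$ is at most $C_0/\sigma$, and the following holds. If $S\subseteq\mathcal N(i)$, $|\mathcal N(i)\setminus S|\le K$ and $g_i(p)>\rho$, then

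(a) $e_p(S)\le(C_0+K+1)/\rho$;

(b) $\rho\le\dfrac{1+o(1)}{\sqrt{2\pi}\,e_p(S)}$, uniformly as $e_p(S)\to\infty$ with $K$ fixed.

*Proof.* Fix an integer $m$ and let $s^2=\mathbb E(X-m)^2=\sigma^2+(m-\mu)^2$. Suppose $s\ge4$.

If $\sigma\ge s^{3/4}$, put $z=(m-\mu)/\sigma$. By (3) and $1+z^2\le e^{z^2}$,

$$s\,\mathbb P(X=m)\le\sqrt{1+z^2}\,\varphi(z)+\frac{C_1s}{\sigma^2}\le\frac1{\sqrt{2\pi}}+\frac{C_1}{\sqrt s}.$$

If $\sigma<s^{3/4}$, then $s^2/2\le(m-\mu)^2\le s^2$. Bernstein's inequality gives

$$\mathbb P(X=m)\le\exp\Big(-\frac{(m-\mu)^2}{2\sigma^2+\frac23|m-\mu|}\Big)\le e^{-\sqrt s/6}.$$

For $s<4$ we have $s\,\mathbb P(X=m)<4$. So $s\,\mathbb P(X=m)$ is always at most a constant $C_0$, and is at most $(2\pi)^{-1/2}+o(1)$ as $s\to\infty$. The bound on atoms follows from $s\ge\sigma$.

Now take $X=\sum_{j\in\mathcal N(i)}Y_j$ and $m=t(d_i)$. By (1), $X-m$ differs from $\sum_{j\in S}(Y_j-T)$ by at most $K+1$. Therefore $s\ge e_p(S)-K-1$, which gives (a) and (b). ∎

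## B WORST-CASE TOPOLOGIES

**Test graphs.** Consider a set of *points* and a family of subsets, called *tests*. Its *test graph* contains the points as vertices. For each test $S$, it also has $\kappa$ *test agents* adjacent to all points of $S$, and one *witness* adjacent to these $\kappa$ agents.

The witness's group needs $\lceil T(\kappa+1)\rceil\ge2$ cooperators. Under full success, at least one test agent of every test must therefore cooperate. So Lemma A.1 applies to every test, with $K=1$.

**Planes.** Let $q$ be prime and $D\le q$. A *plane with $D$ columns* has points $\{0,\dots,D-1\}\times\mathbb F_q$. Its columns are the sets $\{\gamma\}\times\mathbb F_q$. Its $q^2$ lines are the sets $\{(\gamma,A\gamma+B):0\le\gamma<D\}$, for $A,B\in\mathbb F_q$. Each point lies on exactly one line of each slope $A$.

**Lemma B.1.** (Some line has large error) Let $m_\gamma$ be the mean of $p$ on column $\gamma$. Then some line $L$ has $e_p(L)^2\ge\sum_\gamma m_\gamma(1-m_\gamma)$.

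*Proof.* Draw $A,B$ uniformly and independently of $Y$. For $\gamma\ne\gamma'$, the pair $(A\gamma+B,A\gamma'+B)$ is uniform on $\mathbb F_q^2$. Hence the variables $Y_{(\gamma,A\gamma+B)}$ are pairwise independent Bernoulli variables with means $m_\gamma$. Their sum has variance $\sum_\gamma m_\gamma(1-m_\gamma)$. The average of $e_p(L)^2$ over lines is the second moment of this sum about $TD$, which is at least its variance. ∎

*Proof of Theorem 3.2.* The lower bounds follow from Proposition 3.1. For the upper bounds, take a plane with $q$ columns and use all lines and columns as tests. We claim that, for every $p$, some test has

$$e_p(S)^2\ge T(1-T)q-\sqrt q .$$

If a column has $|m_\gamma-T|\ge q^{-1/2}$, then its squared error is at least $q$, by (5). Otherwise $m_\gamma(1-m_\gamma)\ge T(1-T)-q^{-1/2}$ for all $\gamma$, and Lemma B.1 proves the claim.

By Lemma A.1(b), the quantity $(1+o(1))(2\pi T(1-T)q)^{-1/2}$ bounds both $\rho_C$ of the point–test incidence graph and $\rho_S$ of the test graph. These graphs have maximum degrees $q+1$ and $\kappa(q+1)$. By the prime number theorem, we can respect the degree bound with $q=(1-o(1))\Delta$ and $q=(1-o(1))\Delta/\kappa$, respectively. ∎

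## C COLLAPSE ON RANDOM NETWORKS

*Proof of Theorem 3.3.* Write $v=N\xi(1-\xi)$. Since $\rho<1$, the hypothesis gives $N\ge N\xi\ge v\ge C^2$. We take $C$ large in terms of $T$.

*Step 1: few agents cooperate.* Let $L=2(C_0+1)/\rho$. Say that $x\in\{0,1\}^V$ *nearly balances* $i$ if $|\sum_{j\in\mathcal N(i)}(x_j-T)|\le L$.

Split $V$ into two fixed halves, whose sizes differ by at most one. Fix $x$ and one half $V_1$. The other half contains a set $W$ of at least $N/6$ agents on which $x$ is constant. Condition on all links except those between $V_1$ and $W$.

The sums $\sum_{j\in\mathcal N(i)}(x_j-T)$, for $i\in V_1$, are now independent. Each is a constant plus a multiple of a $\mathrm{Bin}(|W|,\xi)$ variable, with a multiplier of absolute value at least $\theta$. By the bound on atoms in Lemma A.1, each $i\in V_1$ is nearly balanced with probability at most

$$\eta=(2L/\theta+1)\,C_0\sqrt{6/v}=O\big(1/(\rho\sqrt v)\big).$$

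The probability that $x$ nearly balances at least $TN/12$ agents of $V_1$ is thus at most $2^N\eta^{TN/12}$. For large $C$ we have $\eta^{T/12}\le1/8$. Take a union bound over $x$ and the two halves. Except with probability $2\cdot2^{-N}$, every $x$ nearly balances fewer than $TN/6$ agents.

Fix a graph with this property, and any $p$. If $g_i(p)>\rho$, then $e_p(\mathcal N(i))\le L/2$ by Lemma A.1(a). By Markov's inequality, a sample $Y$ from $p$ nearly balances $i$ with probability at least $3/4$. Taking expectations, at most $\frac43\cdot\frac{TN}6<\frac{TN}4$ agents have $g_i(p)>\rho$.

The same bound holds for $\alpha$. By (2), a cooperator has $g_i(p)>\rho$ or $g_i(\alpha)>\rho$. So at most $TN/2$ agents cooperate.

*Step 2: few cooperators save few groups.* Fix sets $I,U\subseteq V$ with $|I|\le TN/2$ and $|U|\ge C/\xi$. If the cooperator set $I$ makes the groups of all $i\in U$ succeed, then

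$$Z:=\sum_{i\in U}\sum_{j\in\mathcal N(i)}(\mathbf 1[j\in I]-T)\ge-|U|.$$

On the other hand,

$$\mathbb EZ\le\xi|U|\big(|I|-T(N-1)\big)\le-TN\xi|U|/4 .$$

Success therefore requires $Z-\mathbb EZ\ge TN\xi|U|/8$.

The variable $Z$ is a linear combination of at most $N|U|$ independent link indicators, with coefficients in $[-2,2]$. Its variance is at most $4N\xi|U|$. Bernstein's inequality bounds the probability of this deviation by

$$\exp(-T^2N\xi|U|/576)\le\exp(-T^2CN/576)\le8^{-N}.$$

A union bound over at most $4^N$ pairs $(I,U)$ adds $2^{-N}$ to the failure probability. ∎

## D TREES

Call cooperation the *minority action* if $T\le\frac12$, and defection the minority action otherwise. The other action is the *majority action*. Let $u_j$ be the predicted probability that $j$ takes the minority action.

An agent of degree $d$ is pivotal when exactly $\nu(d)$ neighbours take the minority action. Here $\nu(d)=t(d)$ if $T\le\frac12$, and $\nu(d)=d-t(d)$ otherwise. From (1) and (5),

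$$|\nu(d)-\theta d|<1,\qquad e_p(S)^2=\sum_{j\in S}u_j(1-u_j)+\Big(\sum_{j\in S}u_j-\theta|S|\Big)^2. \tag{6}$$

Moreover $\nu(d)\le d/2$, since $t(d)\le\lfloor d/2\rfloor$ for $T\le\frac12$ and $t(d)\ge\lceil d/2\rceil$ for $T>\frac12$. In particular, $\nu(1)=0$.

*Proof of Theorem 3.4.* Put $\epsilon=(2\pi\theta\Delta)^{-1/3}$, with $\Delta$ large enough that $\epsilon<\frac12$.

*Lower bound.* We mark some vertices, and predict $u_j=1-\epsilon$ on marked vertices and $u_j=0$ on the others. Leave the root unmarked and proceed downwards. At a vertex $i$ of degree $d$, there are two cases.

If $\nu(d)=0$, mark none of its children. Then $g_i=\epsilon$ if $i$ has a marked parent, and $g_i=1$ otherwise.

If $\nu(d)\ge1$, let $z=\lfloor\nu(d)/(1-\epsilon)\rfloor$, so that $1\le z<2\nu(d)\le d$. Whatever the status of the parent, we can mark children so that $i$ has exactly $z$ marked neighbours. Since

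$$z(1-\epsilon)\le\nu(d)<(z+1)(1-\epsilon),$$

(4) shows that $\nu(d)$ is a mode of $\mathrm{Bin}(z,1-\epsilon)$. Also $z\le z^*:=\lfloor(\theta\Delta+1)/(1-\epsilon)\rfloor$. Monotonicity of $\beta$ and (3) give

$$g_i\ge\beta(z^*,1-\epsilon)=(1+o(1))(2\pi\theta\Delta\epsilon)^{-1/2}=(1+o(1))\epsilon .$$

Thus every tree of maximum degree at most $\Delta$ has $\rho_C\ge(1-o(1))\epsilon$.

*Upper bound.* Give the root $\kappa$ children, called hubs. Give each hub $\Delta-1$ children, and give each of those $2\kappa$ leaves. Suppose $p$ induces full success at some $\rho\ge\epsilon$.

The root's group needs two cooperators, so some hub cooperates. Let $S$ be the set of its children. The group of any $j\in S$ needs at least $T(2\kappa+2)>2$ cooperators, so one of the leaves of $j$ cooperates. Since $\nu(1)=0$, this means $1-u_j>\rho$.

Lemma A.1(a) gives $e_p(S)=O(\Delta^{1/3})$. By (6), $\sum_{j\in S}u_j=(1+o(1))\theta\Delta$, and so

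$$e_p(S)^2\ge\rho\sum_{j\in S}u_j=(1+o(1))\,\theta\Delta\rho\to\infty .$$

Lemma A.1(b) now gives $\rho\le(1+o(1))(2\pi\theta\Delta\rho)^{-1/2}$. Hence this tree has $\rho_S\le(1+o(1))\epsilon$. Since $\rho_C\le\rho_S$, both claims follow. ∎

## E SPARSE NETWORKS

We use the following rounding result. If each point lies in at most $k$ sets of a family, then for every vector $y$ with entries in $[0,1]$ there is a binary $x$ such that

$$\Big|\sum_{j\in S}(x_j-y_j)\Big|\le8\sqrt k\quad\text{for every set }S\text{ of the family}. \tag{7}$$

Indeed, every restriction of the family has a $\pm1$ colouring of discrepancy less than $3\sqrt{2\pi k}$ (Guo et al., 2026, Corollary 1.2). The rounding error is at most this hereditary discrepancy (Lovász et al., 1986).

*Proof of Theorem 3.5.* Constants may depend on $k$ and $T$, and we take $\Delta$ large.

*Lower bound.* Let $s=s_+$, $\epsilon=\Delta^{-1/(2s+1)}$ and $T'=(T-\epsilon)/(1-2\epsilon)\in(0,1)$. Order the vertices so that each has at most $k$ earlier neighbours. Each vertex is then a later neighbour of at most $k$ vertices. Apply (7) to the sets of later neighbours, with $y\equiv T'$, and predict

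$$p_j=\epsilon+(1-2\epsilon)x_j,\qquad\text{so that}\qquad p_j-T=(1-2\epsilon)(x_j-T').$$

Fix an agent $i$ of degree $d$. Her predicted count $X$ has variance $\sigma^2=d\epsilon(1-\epsilon)$. Each earlier neighbour has $|p_j-T|\le1-\theta$, so the mean satisfies

$$|\mu-Td|\le(1-\theta)k+8\sqrt k=s-2 .$$

In particular $|\mu-t(d)|<s$. If $\sigma$ exceeds a large constant $\sigma_0$, then (3) gives

$$g_i\ge\frac1{4\sigma}\ge\frac1{4\sqrt{\Delta\epsilon}}=\frac{\epsilon^s}4 .$$

Suppose instead that $\sigma\le\sigma_0$. By Chebyshev's inequality, a mode $m_0$ of $X$ has probability $\Omega(1)$. Since $|m_0-\mu|\le1$, we have $|m_0-t(d)|\le s$, and all integers between $m_0$ and $t(d)$ are within $s$ of $Td$.

Flipping one action multiplies the probability of a configuration by at least $\epsilon$. Counting flips between the levels $m$ and $m+1$, for $0\le m<d$, gives

$$\epsilon\le\frac{(m+1)\,\mathbb P(X=m+1)}{(d-m)\,\mathbb P(X=m)}\le\frac1\epsilon .$$

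When $|m-Td|\le s$, the ratio $(d-m)/(m+1)$ lies between two positive constants. Each of the at most $s$ steps from $m_0$ to $t(d)$ therefore multiplies the probability by $\Omega(\epsilon)$. In both cases, $g_i=\Omega(\epsilon^s)=\Omega(\Delta^{-s/(2s+1)})$.

*Upper bound.* Let $s=s_->0$. Let $D$ be the largest multiple of $\lceil2k/\theta\rceil$ that is less than $\Delta$. Split a set $P$ of $D$ points into clusters of size $\lceil2k/\theta\rceil$. Take as tests $P$ itself and all $k$-subsets of each cluster.

The test graph has maximum degree at most $\Delta$. It is $k$-degenerate: delete the witnesses, then the agents of the small tests, then the points, and then the rest. Each vertex has at most $k$ remaining neighbours when it is deleted.

Suppose $p$ induces full success at cost $\rho$. We may assume $\rho\ge\Delta^{-1/2}$, since the bound is immediate otherwise. Use the notation of Appendix D, put $\delta=(2^{-k}\rho)^{1/s}$, and call a point *extreme* if $1-u_j\le\delta$.

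An agent of a small test has degree $k+1$. She is pivotal only if at least $k-\nu(k+1)>s$ of her points take the majority action. If all $k$ points were extreme, this would have probability at most $2^k\delta^s=\rho$, and no agent of that test would cooperate. Each cluster thus has fewer than $k$ extreme points, and there are at most $\theta D/2$ in total.

Lemma A.1(a) gives $e_p(P)=O(1/\rho)=O(\sqrt D)$. By (6), $\sum_{j\in P}u_j\ge\theta D-O(\sqrt D)$. The points that are not extreme contribute at least $\theta D/3$ to this sum. Using (6) again,

$$\delta\theta D/3\le e_p(P)^2=O(\rho^{-2}).$$

Hence $\rho^{2+1/s}=O(1/\Delta)$, which is the claimed bound. ∎

## F HARDNESS

An instance of *Label Cover* is a bipartite graph without isolated vertices. Each edge from a left vertex $u$ to a right vertex $v$ carries a map $\psi_{uv}:[R]\to[R]$. A labelling $\ell$ satisfies the edge if $\psi_{uv}(\ell_u)=\ell_v$.

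For every $\eta>0$, there are a constant $R$ and a constant degree bound for which the following is NP-hard: distinguish satisfiable instances from those in which every labelling satisfies at most a fraction $\eta$ of the edges (Arora et al., 1998; Raz, 1998; see Feige, 1998, for bounded degree).

Let $T=a/b$. Say that a binary $x$ *balances* a set $S$ if $\sum_{j\in S}x_j=T|S|$.

### F.1 From Label Cover to Tests

**Lemma F.1.** (Gap for tests) Fix $\delta\in(0,1)$, and consider Label Cover with $\eta=\delta/5$. For every sufficiently large fixed prime $q$, one can map each instance in polynomial time to a set of points, a family of tests, and a partition of the points into *blocks* of size $b$, such that:

1. Each test has at most $q$ points, and each point lies in at most $q+O(1)$ tests.
2. If the instance is satisfiable, some binary $x$ balances every test and every block.
3. If every labelling satisfies at most a fraction $\eta$ of the edges, then every $p$ has a test with $e_p(S)^2>(1-\delta)T(1-T)q$.

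Here and in the proof, $O(\cdot)$ and $o(\cdot)$ refer to $q\to\infty$ with $T$ and $\delta$ fixed. They are uniform over instances and predictions.

*Proof.* *Encoding.* Let $Z=\mathbb Z_b^R$. For $\ell\in[R]$, define

$$\chi_\ell(z)=\mathbf 1[z_\ell\in\{0,\dots,a-1\}]-T .$$

For uniform $z\in Z$, these functions are independent, with mean $0$ and variance $T(1-T)$. For each map $\psi:[R]\to[R]$, let

$$\mathcal L_\psi=\operatorname{span}\{(\chi_\ell,\chi_{\psi(\ell)}):\ell\in[R]\}\subseteq\mathbb R^Z\oplus\mathbb R^Z .$$

The orthogonal complement of $\mathcal L_\psi$ is rational and contains the all-ones vector. It is therefore spanned by a finite set $\mathcal W_\psi$ of vectors with positive integer entries. To obtain one, add a large multiple of the all-ones vector to each member of an integer basis, and include the all-ones vector itself. There are finitely many maps $\psi$, and these sets do not depend on $q$.

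*Construction.* Let $n_0=\lfloor q/b^R\rfloor$. Give each Label Cover vertex $v$ its own plane with $D=n_0b^R$ columns. Name these columns $(v,\omega,z)$, with $\omega\in[n_0]$ and $z\in Z$. Every line of every plane is a test.

Let $h=\lfloor q^{3/4}\rfloor$ and $J=\lfloor q/h\rfloor$. In each column, choose $J$ disjoint *chunks* of $h$ points, indexed by $\mathbb Z_J$. For an edge $uv$ and an index $\omega$, identify the coordinates of $\mathbb R^Z\oplus\mathbb R^Z$ with the columns $(u,\omega,\cdot)$ and $(v,\omega,\cdot)$. For each $w\in\mathcal W_{\psi_{uv}}$ and $j\in\mathbb Z_J$, add an *edge test* consisting of chunks $j+1,\dots,j+w_\gamma$ from each of these columns $\gamma$.

For large $q$ we have $w_\gamma\le J$. An edge test has $O(h)\le q$ points, and each point lies in $O(1)$ edge tests. This proves property 1.

Finally, fix $v$, $\omega$, an element of $\mathbb F_q$, and an orbit $\{z+m(1,\dots,1):m\in\mathbb Z_b\}$. The $b$ points with that second coordinate in the corresponding columns form a block.

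*Completeness.* Given a satisfying labelling, set $x=T+\chi_{\ell_v}(z)\in\{0,1\}$ on all points of column $(v,\omega,z)$. The sum of $x-T$ along a line is $n_0\sum_z\chi_{\ell_v}(z)=0$. Its sum over an edge test is $h\langle w,(\chi_{\ell_u},\chi_{\ell_v})\rangle=0$. Within a block, $z_{\ell_v}$ takes each residue once, so the block has exactly $a$ ones. This proves property 2.

*Soundness.* Suppose $e_p(S)^2\le(1-\delta)T(1-T)q$ for every test. Let $T+f_v^\omega(z)$ be the mean of $p$ on column $(v,\omega,z)$. The mean over the chunks of that column differs from this by at most $h/q=o(1)$.

Fix an edge $uv$, an index $\omega$ and $w\in\mathcal W_{\psi_{uv}}$. Average the sum of $p-T$ over the $J$ associated edge tests. The result is

$$h\big(\langle w,(f_u^\omega,f_v^\omega)\rangle+o(1)\big).$$

By (5), each of these sums has absolute value at most $\sqrt q=o(h)$. So $\langle w,(f_u^\omega,f_v^\omega)\rangle=o(1)$ for all $w\in\mathcal W_{\psi_{uv}}$, and $(f_u^\omega,f_v^\omega)$ is within $o(1)$ of $\mathcal L_{\psi_{uv}}$.

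Define $\lambda^\omega_{v,\ell}=\mathbb E_z[f_v^\omega\chi_\ell]/(T(1-T))$. By orthogonality of the $\chi_\ell$, for every vertex and every edge respectively,

$$f_v^\omega=\sum_\ell\lambda^\omega_{v,\ell}\chi_\ell+o(1),\qquad \lambda^\omega_{v,m}=\sum_{\ell:\,\psi_{uv}(\ell)=m}\lambda^\omega_{u,\ell}+o(1). \tag{8}$$

The maximum of $\sum_\ell\lambda^\omega_{v,\ell}\chi_\ell$ minus its minimum equals $\|\lambda_v^\omega\|_1$. Since $f_v^\omega$ takes values in an interval of length $1$, we get $\|\lambda_v^\omega\|_1\le2$ for large $q$.

We next use the lines. By (8),

$$\mathbb E_z\big[(T+f_v^\omega)(1-T-f_v^\omega)\big]=T(1-T)\big(1-\|\lambda_v^\omega\|_2^2\big)+o(1).$$

Lemma B.1 applies to the plane of $v$, and $D=(1-o(1))q$. Our assumption on the errors of its lines then gives

$$\mathbb E_\omega\|\lambda_v^\omega\|_2^2\ge\delta-o(1). \tag{9}$$

Draw one uniform $\omega$, shared by all vertices. Given $\omega$, label the vertices independently, giving $v$ each label $\ell$ with probability at least $|\lambda^\omega_{v,\ell}|/2$. By (8) and (9), an edge $uv$ is satisfied with probability at least

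$$\frac14\,\mathbb E_\omega\sum_m|\lambda^\omega_{v,m}|\sum_{\ell:\,\psi_{uv}(\ell)=m}|\lambda^\omega_{u,\ell}|\ \ge\ \frac14\,\mathbb E_\omega\|\lambda^\omega_v\|_2^2-o(1)\ \ge\ \frac\delta4-o(1).$$

For large $q$ this exceeds $\eta$, so some labelling satisfies more than a fraction $\eta$ of the edges. This proves property 3. ∎

### F.2 From Tests to Games

*Proof of Theorem 4.1.* Choose $\delta$ with $(1-\delta)^{-1/2}<1+\varepsilon$, and use the construction of Lemma F.1.

*Part 1.* Take the points as vertices. Add one agent for each line and $b$ agents for each edge test, each adjacent to the points of her test. The maximum degree is at most $q+O(1)$, so we can choose a prime $q=(1-o(1))\Delta$ that respects the degree bound.

In the satisfiable case, predict $x$ on the points. Every test $S$ is balanced, so $T|S|$ is an integer and equals $t(|S|)$. Each added agent is therefore pivotal with probability $1$.

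Among the line agents, predict $1$ for those whose slope lies in a fixed set of $t(q)$ slopes. For each edge test, predict $1$ for exactly $a$ of its $b$ agents. Predict $0$ for the remaining added agents. A point lying in $m$ edge tests has degree $q+bm$, and it has

$$t(q)+am=t(q+bm)$$

neighbours predicted to cooperate. So every point is also pivotal with probability $1$, and everyone cooperates for all $\rho<1$.

In the other case, property 3 and Lemma A.1(b) give

$$\rho_C\le\frac{1+o(1)}{\sqrt{2\pi(1-\delta)T(1-T)q}}\le(1+\varepsilon)\beta_\Delta$$

for large $\Delta$.

*Part 2.* Take the points as vertices and make each block a clique. For each test $S$, add $\kappa$ cliques of $b$ test agents, and join all of these agents to all points of $S$. Add one more clique of $b$ witnesses, and join it completely to these $\kappa b$ test agents. The maximum degree is at most $\kappa bq+O(1)$, so we can choose $q=(1-o(1))\Delta/(\kappa b)$.

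In the satisfiable case, predict $x$ on the points. In each added clique, predict $1$ for exactly $a$ members and $0$ for the others. Every group is a disjoint union of blocks, tests and added cliques, and is therefore balanced. Thus $T(d_i+1)$ is an integer and equals $t(d_i)+1$.

An agent predicted to cooperate sees exactly $t(d_i)$ predicted cooperators among her neighbours, and cooperates. An agent predicted to defect sees $t(d_i)+1$, and defects. The prediction is self-fulfilling and every group succeeds, for all $\rho<1$.

In the other case, suppose $p$ induces full success at cost $\rho$. A witness's group needs at least $T(\kappa+1)b>b$ cooperators, so every test has a cooperating test agent. Her neighbourhood consists of the test and $2b-1$ other agents. Property 3 and Lemma A.1(b), with $K=2b-1$, give

$$\rho\le\frac{1+o(1)}{\sqrt{2\pi(1-\delta)T(1-T)q}}\le(1+\varepsilon)\sqrt{\kappa b}\,\beta_\Delta$$

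for large $\Delta$. ∎
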